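# A factor-of-two law for the coexistence of efficient and predictable assets in the grand-canonical minority game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether assets that share a population of speculators become efficient one at a time or together. We answer rigorously for the multi-asset grand-canonical Minority Game with random information, zero incentive to trade and a common positive density of producers, in the limit of many speculators. Efficient and predictable assets can coexist only across a gap in information complexity, and the smallest possible gap tends to a factor of two as the number of predictable assets grows. For complexities in geometric progression with ratio $q$, the critical ratio is exactly $2$. If $q\ge2$, every asset has its own threshold. If $q<2$, all but a bounded number become efficient at the same point, whose position for many assets diverges exponentially in $1/(2-q)$. We also obtain the exact boundaries of the partially efficient phases of the two-asset game, previously estimated by simulation.

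## I. Introduction

In the Minority Game (MG) [1,2], speculators remove the predictability of a market once their number is large enough compared with the number of information patterns [3]. The same happens in the grand-canonical game [4], where they may abstain, provided the incentive to trade is zero. The transition is usually explained by counting: the agents who are not frozen must be numerous enough to cancel the excess demand for every pattern [5,6].

When several assets are traded, they compete for these agents. Bianconi, De Martino, Ferreira and Marsili [7] introduced a two-asset game and found phases in which one asset is efficient and the other is predictable. They calculated the boundary of the fully efficient phase, estimated the remaining boundaries by simulation, and expected the same qualitative picture for more assets. Games with several strategies per asset were studied in [8]. For a different game, in its herding regime, Wawrzyniak and Wiślicki [9] argued that the occupancies of successive markets decrease geometrically. That is the closest precedent we know for the factor $2^{-k}$ below. It does not seem to have been asked which assets can be in different phases at the same time, or how many separate transitions a large market can have.

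We study these questions in the grand-canonical model of [7] with $K$ assets, zero incentive and $n>0$ producers per pattern. The complexity of an asset is its number of patterns per speculator. Time is sent to infinity first and the number of speculators second. Limits in the number of assets are taken last.

The first result is that similar assets are locked together. The complexity of an efficient asset is less than a fixed fraction of that of every predictable one, and the optimal fraction tends to $1/2$ as the number $k$ of predictable assets grows (Theorem 1).

The second is that $k$ predictable assets leave room for an efficient one only up to a complexity $2^{-k}e^{(2+o(1))\sqrt{\theta k}}$, where
$$\theta=\sqrt{2/(\pi n)}.$$
This is sharp whatever the complexities of those $k$ assets are (Theorem 2).

Together these give a dichotomy for complexities in geometric progression (Theorem 3). If the ratio is at least $2$, the $K$ assets have $K$ distinct thresholds. If it is smaller, the number of distinct thresholds is bounded independently of $K$.

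Section II determines the stationary state and supplies the missing lines of the two-asset diagram. Its starting point, the minimization of the predictability, comes from [3,7], and we justify it with known tools [10–13]. Section III treats markets with many predictable assets and Section IV treats geometric progressions. Section V concludes.

## II. Grand Canonical Minority Game with $K$ assets

There are $N$ speculators and assets $\gamma=1,\dots,K$. At each time $t$ the patterns $\mu_\gamma(t)\in\{1,\dots,P_\gamma\}$ are drawn uniformly and independently. Speculator $i$ has one fixed strategy $a_{i\gamma}^\mu=\pm1$ per asset. Asset $\gamma$ also has $N_{p,\gamma}$ producers, whose fixed strategies add up to $B_\gamma^\mu$. All strategy entries are independent fair signs. The excess demands and scores obey
$$A_\gamma(t)=\sum_i a_{i\gamma}^{\mu_\gamma(t)}\pi_{i\gamma}(t)+B_\gamma^{\mu_\gamma(t)},\qquad U_{i\gamma}(t+1)=U_{i\gamma}(t)-a_{i\gamma}^{\mu_\gamma(t)}A_\gamma(t).$$
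Abstaining has score $0$, which is the case $\epsilon=0$ of [7]. Each speculator takes the option with the highest score, with ties broken by a fixed rule, and $\pi_{i\gamma}(t)\in\{0,1\}$ records whether this is asset $\gamma$. Initial scores are arbitrary.

The predictability of asset $\gamma$ is
$$H_\gamma^N=\frac1{NP_\gamma}\sum_\mu\langle A_\gamma|\mu\rangle^2,$$
where $\langle\,\cdot\,|\mu\rangle$ is the long-time average over the steps with $\mu_\gamma(t)=\mu$. We let $N\to\infty$ with $P_\gamma/N\to\alpha_\gamma>0$ and $N_{p,\gamma}/P_\gamma\to n>0$. The number $n$ is fixed throughout, and all constants may depend on it.

Write $x^+=\max(x,0)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $h=(h_1,\dots,h_K)$ be a standard Gaussian vector and let $\Delta=\{y\in[0,1]^K:\sum_\gamma y_\gamma\le1\}$. An *allocation* is a measurable function $p(h)$ with values in $\Delta$. Put
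$$r_\gamma(p)=\sqrt{n\alpha_\gamma+E p_\gamma^2}-\frac{E\,h_\gamma p_\gamma}{\sqrt{\alpha_\gamma}},\qquad \mathcal H(p)=\sum_\gamma \big(r_\gamma(p)^+\big)^2. \tag{1}$$

**Proposition 1.** *The time averages exist almost surely, and $H_\gamma^N$ converges in probability to $H_\gamma=(r_\gamma(p)^+)^2$, where $p$ is any minimizer of $\mathcal H$. Each $H_\gamma$ is continuous in $(\alpha_1,\dots,\alpha_K)$. Where $H_\gamma>0$, the number*
$$s_\gamma=\sqrt{n+Ep_\gamma^2/\alpha_\gamma} \tag{2}$$
*is also independent of the minimizer and continuous.*

We call an asset *efficient* if $H_\gamma=0$ and *predictable* otherwise. The set of predictable assets is denoted by $S$, and $k=|S|$.

The proof uses two known results.

**(U)** [11, Theorem 2.3, with square loss]. Let $M,M'$ be $m\times d$ matrices with independent centred entries, with $EM_{ij}^2=EM_{ij}'^2$ and uniformly bounded sixth moments. Let $m,d\to\infty$ with $m/d$ bounded above and below. For deterministic sets $\mathcal X\subset[-1,1]^d$ and bounded $f\in C^3$ with three bounded derivatives, the expectations of $f(\min_{x\in\mathcal X}\|Mx\|^2/m^2)$ and $f(\min_{x\in\mathcal X}\|M'x\|^2/m^2)$ differ by $o(1)$.

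**(G)** [12, Generalized CGMT; see also 13]. Let $\pi$ and $v_1,\dots,v_K$ range over compact convex sets. Let the maps $x_\gamma(\pi)$ be affine, and let $f(\pi,v)$ be continuous and convex-concave. Let the matrices $G_\gamma$ and vectors $g_\gamma,\mathbf h_\gamma$ have independent standard Gaussian entries. If, at fixed $K$,
$$\min_\pi\max_v\Big\{\sum_\gamma\big(\|x_\gamma\|\,g_\gamma\cdot v_\gamma-\|v_\gamma\|\,\mathbf h_\gamma\cdot x_\gamma\big)+f\Big\}$$
converges in probability to a constant, then $\min_\pi\max_v\{\sum_\gamma v_\gamma\cdot G_\gamma x_\gamma+f\}$ converges in probability to the same constant.

*Proof of Proposition 1. Step 1: the dynamics.* Fix $N$ and the strategies. For $\pi\in\Delta^N$ let $R_\gamma^\mu(\pi)=\sum_i a_{i\gamma}^\mu\pi_{i\gamma}+B_\gamma^\mu$. In this step use the scalar product $(X,X')=\sum_\gamma P_\gamma^{-1}\sum_\mu X_\gamma^\mu X_\gamma'^\mu$. Let $R^*$ be the point of smallest norm in the compact convex set $R(\Delta^N)$. We follow Blackwell's approachability argument [10]. Set
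$$X_\gamma^\mu(t)=P_\gamma\sum_{u<t}A_\gamma(u)\mathbf 1\{\mu_\gamma(u)=\mu\},\qquad Y(t)=X(t)-tR^*.$$
The increments of $Y$ are bounded and have conditional mean $R(\pi(t))-R^*$.

We have $U_{i\gamma}(t)=U_{i\gamma}(0)-P_\gamma^{-1}\sum_\mu a_{i\gamma}^\mu X_\gamma^\mu(t)$, and $\pi(t)$ maximizes $\sum_{i,\gamma}\pi_{i\gamma}U_{i\gamma}(t)$ over $\Delta^N$. Hence
$$\big(X(t),R(\pi(t))-R^*\big)\le\sum_{i,\gamma}|U_{i\gamma}(0)|.$$
Minimality gives $(R^*,R(\pi(t))-R^*)\ge0$. Expanding $\|Y(t+1)\|^2$, we obtain $E\|Y(t)\|^2=O(t)$. Chebyshev's inequality and the Borel–Cantelli lemma give $Y(t)/t\to0$ almost surely along the squares, and bounded increments extend this to all $t$. Each pattern has frequency $1/P_\gamma$, so $\langle A_\gamma|\mu\rangle=R_\gamma^{*\mu}$.

*Step 2: the limiting problem.* For weights $\omega_\gamma>0$ let $\mathcal H_\omega=\sum_\gamma\omega_\gamma(r_\gamma^+)^2$. Each term is convex and continuous on $L^2$, hence weakly lower semicontinuous, and the allocations form a weakly compact set. So the minimum $F(\omega)$ is attained.

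Every term is affine on the segment joining two minimizers. Strict convexity of the square then makes $r_\gamma^+$ the same at both. If it is positive, $p_\gamma$ is the same too, because $r_\gamma$ is strictly convex in $p_\gamma$.

When the parameters $(\alpha,\omega)$ converge, the functionals converge uniformly. Along any weakly convergent subsequence of minimizers, lower semicontinuity shows that the limit is a minimizer and that each term converges separately. Thus $H_\gamma(\omega)=(r_\gamma^+)^2$ is continuous in $(\alpha,\omega)$. Where it is positive, the convergence of $r_\gamma$ and of $Eh_\gamma p_\gamma$ implies that of $s_\gamma$.

Put $\lambda_\gamma=2\omega_\gamma r_\gamma(p)^+/\sqrt{\alpha_\gamma}$. The gradient of $\mathcal H_\omega$ has components $-\lambda_\gamma(h_\gamma-p_\gamma/s_\gamma)$. Therefore $p$ is a minimizer if and only if, almost surely,
$$p(h)\ \text{ maximizes }\ y\mapsto\sum_\gamma\lambda_\gamma\big(h_\gamma-p_\gamma(h)/s_\gamma\big)\,y_\gamma\ \text{ over }\Delta. \tag{3}$$

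*Step 3: large $N$.* We show that
$$F_N(\omega)=\min_{\pi\in\Delta^N}\sum_\gamma\frac{\omega_\gamma}{NP_\gamma}\sum_\mu R_\gamma^\mu(\pi)^2$$
converges in probability to $F(\omega)$. Here $R_\gamma=G_\gamma x_\gamma$, where $G_\gamma$ is the matrix of all strategies on asset $\gamma$, producers included, and $x_\gamma=(\pi_{1\gamma},\dots,\pi_{N\gamma},1,\dots,1)$. Apply (U) to the block-diagonal matrix with blocks $m\sqrt{\omega_\gamma/(NP_\gamma)}\,G_\gamma$, where $m=\sum_\gamma P_\gamma$. It follows that we may take the $G_\gamma$ Gaussian.

Write each term as $\omega_\gamma\max_v\big(2v\cdot G_\gamma x_\gamma/\sqrt{NP_\gamma}-\|v\|^2\big)$ and restrict $v$ to a large fixed ball. With probability tending to one, this restriction is inactive in both problems of (G), for all $\pi$. So it suffices to minimize
$$\sum_\gamma\frac{\omega_\gamma}{NP_\gamma}\Big[\big(\|x_\gamma\|\|g_\gamma\|-\mathbf h_\gamma\cdot x_\gamma\big)^+\Big]^2 .$$
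Up to an error that tends to zero in probability uniformly in $\pi$, this equals the convex function $\hat{\mathcal H}(\pi)$ obtained from $\mathcal H_\omega$ by replacing $E$ with the average over the pairs $(h_i,\pi_i)$. Here $h_1,\dots,h_N$ denote independent copies of the vector $h$.

Let $p$ minimize $\mathcal H_\omega$ and put $\pi_i^0=p(h_i)$. By the law of large numbers, $\hat{\mathcal H}(\pi^0)\to F(\omega)$ and
$$N\,\partial_{i\gamma}\hat{\mathcal H}(\pi^0)=-\lambda_\gamma(h_{i\gamma}-\pi^0_{i\gamma}/s_\gamma)+o(1)(1+|h_{i\gamma}|)$$
uniformly in $i$. Convexity and (3) give $\hat{\mathcal H}(\pi)\ge\hat{\mathcal H}(\pi^0)-o(1)$ for all $\pi$. This proves $F_N(\omega)\to F(\omega)$.

Finally, let $\omega^\pm$ have entry $1\pm\eta$ at $\gamma$ and $1$ elsewhere. By Step 1,
$$\frac{F_N(\omega^+)-F_N(\mathbf 1)}{\eta}\le H_\gamma^N\le\frac{F_N(\mathbf 1)-F_N(\omega^-)}{\eta}.$$
The limit of the left side is at least $H_\gamma(\omega^+)$, and that of the right side is at most $H_\gamma(\omega^-)$. Let $\eta\to0$. ∎

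We now set $\omega=\mathbf 1$ and examine (3). Let $\nu(h)\ge0$ be the value of the maximum. Then $\lambda_\gamma(h_\gamma-p_\gamma/s_\gamma)\le\nu$, with equality if $p_\gamma>0$, and $\nu=0$ unless $\sum_{\gamma\in S}p_\gamma=1$. Hence
$$p_\gamma=s_\gamma(h_\gamma-\nu/\lambda_\gamma)^+\qquad(\gamma\in S), \tag{4}$$
and $\nu$ is the least nonnegative number for which these expressions add up to at most $1$. For $T\subseteq S$ define
$$w_T=\Big(1-\sum_{\gamma\in T}s_\gamma h_\gamma^+\Big)^+ .$$
By (4), $1-\sum_{\gamma\in T}p_\gamma\ge w_T$, with equality for $T=S$. So the predictable assets are served first, and $w_S$ is the fraction of time a speculator has left for the others.

To measure what this time can achieve, let $\xi$ be standard normal and put
$$\psi(x)=E\max_{0\le y\le x}(2\xi y-y^2)=\tfrac12-E\big[(\xi-x)^+\big]^2,\qquad x\ge0.$$
This function is increasing, concave and Lipschitz, with $\psi(0)=0$ and $\psi<1/2$. The *capacity* of a random variable $w\in[0,1]$ is
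$$C(w)=\max_{\tau>0}\frac{E\,\psi(\tau w)}{1+n\tau^2}.$$
It is monotone in $w$ and continuous in $L^1$. Concavity gives $C(\beta w)\ge\beta C(w)$ for $0\le\beta\le1$.

**Lemma 1.** *Let $w$ be independent of $h_\gamma$. There is a $p_\gamma$ with $0\le p_\gamma\le w$ and $r_\gamma\le0$ if and only if $\alpha_\gamma\le C(w)$. It can then be chosen to vanish when $h_\gamma\le0$.*

*Proof.* By the inequality of arithmetic and geometric means,
$$\sqrt{\alpha_\gamma}\,r_\gamma=\min_{\tau>0}\frac1{2\tau}\Big[\alpha_\gamma(1+n\tau^2)-E\big(2h_\gamma\tau p_\gamma-\tau^2p_\gamma^2\big)\Big].$$
For given $\tau$, the largest value of the expectation is $E\psi(\tau w)$. It is attained at $p_\gamma=\min(h_\gamma^+/\tau,w)$. ∎

**Lemma 2.**

*(a) Deleting all efficient assets leaves $H_\gamma$ and $s_\gamma$ unchanged for $\gamma\in S$. If one asset of complexity at most $C(w_S)$ is then added, it is efficient, and these quantities are again unchanged.*

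*(b) Every efficient asset $\delta$ has $\alpha_\delta\le C(w_S)$.*

*(c) Every proper subset $T$ of $S$ has $\sum_{\gamma\in S\setminus T}\alpha_\gamma>C(w_T)$.*

*Proof.* Efficient assets have $\lambda_\delta=0$, so they drop out of (3). By (4), the allocation to $S$ depends only on $(h_\gamma)_{\gamma\in S}$. It therefore satisfies (3) in the reduced market. It still does so when it is extended to the new asset by Lemma 1. This proves (a).

Part (b) follows from Lemma 1, since $p_\delta\le w_S$ and $w_S$ is independent of $h_\delta$.

For (c), pass to the reduced market and suppose that the sum $\Sigma$ is at most $C(w_T)$. Keep $p_\gamma$ for $\gamma\in T$. Give each other asset the budget $(\alpha_\gamma/\Sigma)w_T$, which is independent of $h_\gamma$ and has capacity at least $\alpha_\gamma$. By Lemma 1 its term in (1) can be made zero. This strictly lowers $\mathcal H$, a contradiction. ∎

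These lemmas give the lines that were estimated numerically in [7]. Define
$$c_j=C\Big(\big(1-\sqrt n\,(\xi_1^++\dots+\xi_j^+)\big)^+\Big),\qquad j\ge0,$$
with independent standard normal $\xi_i$. By Lemma 1, a single asset is predictable exactly when $\alpha_1>c_0$. In that case $p_1=\min(s_1h_1^+,1)$, and (2) becomes
$$\alpha_1(1-n/s_1^2)=E\big[\min(\xi^+,1/s_1)^2\big].$$
The left side increases with $s_1$ and the right side decreases. So the root $s_1(\alpha_1)$ is unique, and it decreases to $\sqrt n$ as $\alpha_1\to\infty$. By Lemma 2(a,b), for $K=2$,
$$H_1>0=H_2\quad\Longleftrightarrow\quad\alpha_1>c_0\ \text{ and }\ \alpha_2\le C\big((1-s_1(\alpha_1)\xi^+)^+\big).$$
This phase is bounded by a straight segment and by a curve that rises to $c_1$.

For $n=1$, numerical evaluation gives $c_0\approx0.241$, in agreement with the known single-asset threshold $1/c_0\approx4.15$ [6]. The curve rises from about $0.155$ to $c_1\approx0.172$. These decimal values are not used in the proofs.

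## III. Grand Canonical Minority Game with many predictable assets

One might expect every division of the assets into complex predictable ones and simple efficient ones to occur for a suitable number of speculators. In fact a division is possible only where the complexities have a gap.

**Theorem 1.** *If $\gamma$ is predictable and $\delta$ is efficient, then*
$$\alpha_\delta/\alpha_\gamma<\Phi(n^{-1/2})<1 .$$
*Let $\kappa_k$ be the supremum of this ratio over all markets with exactly $k$ predictable assets. Then $\kappa_k>1/2$ for every $k\ge1$, and $\kappa_k\to1/2$ as $k\to\infty$.*

In particular, if we order the assets so that $\alpha_1\ge\dots\ge\alpha_K$, then $S=\{1,\dots,k\}$. The next theorem locates $k$.

**Theorem 2.** *There are numbers $d_j>0$, depending only on $n$, such that in every market*
$$d_k\le C(w_S)\le c_k\le2^{-k-1}e^{2\sqrt{\theta k}},\qquad\text{and}\qquad d_j=2^{-j}e^{(2+o(1))\sqrt{\theta j}}\quad(j\to\infty).$$
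*With the assets ordered as above, the following hold.*

*(a) If $k<K$, then $\alpha_{k+1}\le c_k$. The constant $c_k$ is optimal.*

*(b) If $\sum_{\gamma>j}\alpha_\gamma\le d_j$, then $k\le j$.*

The proofs need the probability that a speculator has any time left. Put $\bar s=\sqrt n+\sqrt{\pi/2}$.

**Lemma 3.** *Let $D=\sum_{i=1}^m s_i(\xi_i-v_i)^+$, with $m\ge1$, $s_i\in[\sqrt n,\bar s]$ and $v_i\in[0,V]$. Put $\theta_i=\phi(v_i)/(s_i\Phi(v_i))$ and $\Theta=\sum_i\theta_i$. There is a $c_*=c_*(n,V)>0$ such that*
$$\frac{c_*}{\sqrt m}\,e^{2\sqrt{\Theta z}}\le\frac{\Pr(D<z)}{\Pr(D=0)}\le e^{2\sqrt{\Theta z}}\qquad(0<z\le1). \tag{5}$$
*For each $b\in(0,1)$ there is an $m_0(b,V,n)$ such that, for $m\ge m_0$,*
$$\Pr(D<z)\le b^2\Pr(D<z+b)\qquad\text{for all }z\le1-b. \tag{6}$$

*Proof.* The $i$th term has an atom of mass $\Phi(v_i)$ at zero. At $x_i>0$ it has density
$$\Phi(v_i)\,\theta_i\exp\big(-v_ix_i/s_i-x_i^2/(2s_i^2)\big).$$
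When $\sum x_i<1$, the product of the exponential factors lies between $e^{-V/\sqrt n-1/(2n)}$ and $1$. Sum over the set of nonzero terms and integrate over the corresponding simplex. Up to a factor in the same range, the ratio in (5) equals
$$\sum_j e_jz^j/j!,$$
where $e_j$ is the $j$th elementary symmetric polynomial of the $\theta_i$.

Let $y=\sqrt{\Theta z}$. Since $e_j\le\Theta^j/j!$, the sum is at most $\sum_j(y^j/j!)^2\le e^{2y}$.

For the lower bound, note that $\theta_i\le\theta$, so $y\le\sqrt{\theta m}$. If $\sqrt\Theta<2\theta$, then $y$ is bounded and the term $j=0$ suffices. Otherwise take $j=\lfloor y\rfloor\le\sqrt\Theta$. Then
$$j!\,e_j\ge(\Theta-j\theta)^j\ge e^{-2\theta}\Theta^j .$$
The $j$th term is thus at least $e^{-2\theta}(y^j/j!)^2$. By Stirling's formula, this is at least a constant times $e^{2y}/(1+y)$. This proves (5).

Inequality (6) is trivial for $z\le0$. For $0<z\le1-b$ we have $\sqrt{z+b}-\sqrt z\ge b/2$, so (5) bounds the ratio of the two probabilities by $c_*^{-1}\sqrt m\,e^{-b\sqrt\Theta}$. This tends to zero because $\Theta\ge m\phi(V)/\bar s$. ∎

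The numbers $s_\gamma$ solve coupled equations involving all the predictable assets. The key point is that all but boundedly many of them are close to $\sqrt n$, whatever the complexities are.

**Lemma 4.** *Every predictable asset has $\sqrt n\le s_\gamma\le\bar s$. For $0<b<1/2$, at most $m_0(b,1/b,n)$ predictable assets have $s_\gamma>\sqrt n+10b$.*

*Proof.* Fix $\gamma\in S$. The inequality $r_\gamma>0$ reads $Eh_\gamma p_\gamma<\alpha_\gamma s_\gamma$. If $Ep_\gamma^2\le\rho\,Eh_\gamma p_\gamma$, then (2) gives $s_\gamma^2-n\le\rho s_\gamma$. Since $s_\gamma\ge\sqrt n$, we conclude that
$$Ep_\gamma^2\le\rho\,Eh_\gamma p_\gamma\quad\Longrightarrow\quad s_\gamma\le\sqrt n+\rho. \tag{7}$$

Let $0<x<1$ and $v=h_\gamma-x/s_\gamma$. By (4), $p_\gamma>x$ means $\nu<\lambda_\gamma v$. The sum of the expressions (4) is continuous in $\nu$ and strictly decreasing while it is positive. At $\nu=\lambda_\gamma v$ its $\gamma$th term equals $x$. Therefore $p_\gamma>x$ exactly when $v>0$ and
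$$D(v):=\sum_{\delta\in S\setminus\{\gamma\}}s_\delta(h_\delta-v\lambda_\gamma/\lambda_\delta)^+<1-x .$$
In particular, $p_\gamma$ is nondecreasing in $h_\gamma$ and vanishes for $h_\gamma\le0$. Chebyshev's association inequality, conditionally on $h_\gamma>0$, gives
$$Ep_\gamma\le\sqrt{\pi/2}\;Eh_\gamma p_\gamma. \tag{8}$$
Since $p_\gamma^2\le p_\gamma$, the bound $s_\gamma\le\bar s$ follows from (7).

For $v>0$ and $0<x<1$, with $v$ now a deterministic variable, set
$$\sigma(v,x)=\phi(v+x/s_\gamma)\Pr\big(D(v)<1-x\big).$$
Fubini's theorem gives
$$Ep_\gamma=\iint\sigma,\qquad Ep_\gamma^2=\iint2x\,\sigma,\qquad Eh_\gamma p_\gamma\ge\iint v\,\sigma .$$

Suppose that at least $m_0=m_0(b,1/b,n)$ other predictable assets have $\lambda_\delta\ge\lambda_\gamma$. This excludes at most $m_0$ assets $\gamma$. For $v\le1/b$, the terms of $D(v)$ belonging to these other assets satisfy Lemma 3 with $V=1/b$. Conditioning on the remaining terms and using (6), we get
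$$\Pr\big(D(v)<1-2b\big)\le b^2\Pr\big(D(v)<1-b\big).$$
Hence $\sigma(v,x)\le b^2\sigma(v,x')$ whenever $v\le1/b$, $x>2b$ and $x'<b$. Averaging over $x'\in(0,b)$ shows that the region $\{v\le1/b,\ x>2b\}$ has $\sigma$-mass at most $b\,Ep_\gamma$.

This region contributes at most $2b\,Ep_\gamma$ to $Ep_\gamma^2$. The region $x\le2b$ contributes at most $4b\,Ep_\gamma$, and the region $v>1/b$ contributes at most $2b\,Eh_\gamma p_\gamma$. By (8),
$$Ep_\gamma^2\le\big(6\sqrt{\pi/2}+2\big)\,b\,Eh_\gamma p_\gamma\le10b\,Eh_\gamma p_\gamma .$$
Now apply (7). ∎

*Proof of Theorem 1.* Let $T=S\setminus\{\gamma\}$. Then $w_S=(w_T-s_\gamma h_\gamma^+)^+$, where $h_\gamma$ is independent of $w_T$. Thus $w_S\le w_T$, and $w_S=0$ unless $h_\gamma<w_T/\sqrt n$. For every $\tau$,
$$E\psi(\tau w_S)\le E\big[\psi(\tau w_T)\,\Phi(w_T/\sqrt n)\big]. \tag{9}$$
Together with Lemma 2(b,c), this gives
$$\alpha_\delta\le C(w_S)\le\Phi(n^{-1/2})\,C(w_T)<\Phi(n^{-1/2})\,\alpha_\gamma .$$

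Next fix $b\in(0,1/2)$ and suppose that $k-1\ge m_0(b,0,n)$. By Lemma 4 we may apply (6), which gives $\Pr(w_T>2b)\le b^2\Pr(w_T>b)$. Since $b\,\psi(\tau)\le\psi(\tau b)$,
$$E\big[\psi(\tau w_T);\,w_T>2b\big]\le b^2\psi(\tau)\Pr(w_T>b)\le b\,E\psi(\tau w_T).$$
Inserting this in (9) gives $\kappa_k\le\Phi(2b/\sqrt n)+b$. Hence $\limsup\kappa_k\le1/2$. Markets showing that $\kappa_k>1/2$ are constructed at the end of Section IV, and that inequality is not used before then. ∎

*Proof of Theorem 2.* Let $T\subseteq S$ have $j\ge1$ elements, and let $D=\sum_{\gamma\in T}s_\gamma h_\gamma^+$. Then $\Pr(D=0)=2^{-j}$. By Lemma 4,
$$\Theta=\sqrt{2/\pi}\sum_{\gamma\in T}s_\gamma^{-1}=(1+o(1))\,\theta j\qquad(j\to\infty),$$
uniformly over all markets and all such $T$. Taking $\tau=1$ in the definition of the capacity and using (5),
$$C(w_T)\ge\frac{\psi\big(1/(j+1)\big)}{1+n}\Pr\Big(D<\frac j{j+1}\Big)\ge2^{-j}e^{(2+o(1))\sqrt{\theta j}} .$$
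For each fixed $j$ the same estimate gives a uniform positive lower bound.

On the other hand, $s_\gamma\ge\sqrt n$ implies $C(w_T)\le c_j$. From $\psi<1/2$ and (5) with $s_i=\sqrt n$, we get $c_j\le2^{-j-1}e^{2\sqrt{\theta j}}$.

Define $d_j$ as the infimum of $C(w_T)$ over all markets and all $T\subseteq S$ with $|T|=j$. In particular $d_0=c_0\le1/2$. The displayed claims of the theorem follow.

The inequality in (a) follows from Lemma 2(b). For optimality, take $k$ assets whose complexities tend to infinity. They are all predictable by Lemma 2(b), and $s_\gamma\to\sqrt n$ by (2), so $C(w_S)\to c_k$. By Lemma 2(a), an added asset of complexity $C(w_S)$ is efficient.

For (b), suppose that $k>j$. Lemma 2(c) with $T=\{1,\dots,j\}$ gives $\sum_{\gamma>j}\alpha_\gamma>d_j$. ∎

Partial efficiency is therefore a restricted phenomenon in a large market. If all complexities are at least $\alpha_{\min}$, then either every asset is predictable or at most $(1+o(1))\log_2(1/\alpha_{\min})$ are, where $o(1)$ refers to $\alpha_{\min}\to0$. This bound does not depend on $K$.

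## IV. Grand Canonical Minority Game with a ladder of assets

Consider now the complexities
$$\alpha_\gamma=\alpha\,q^{1-\gamma},\qquad\gamma=1,\dots,K,\qquad q>1 .$$
Adding speculators lowers $\alpha$ at fixed $q$. Let $\alpha_j^c$ be the largest $\alpha$ at which asset $j$ is efficient, that is, the point at which it first becomes efficient as speculators are added.

This threshold exists, because $H_j$ is continuous and, by Theorem 2, vanishes for small $\alpha$ and is positive for large $\alpha$. By Theorem 1, $\alpha_1^c\le\dots\le\alpha_K^c$.

**Theorem 3.**

*(a) If $q\ge2$, then $\alpha_1^c<\dots<\alpha_K^c$, and each value $k=0,\dots,K$ occurs on an interval of $\alpha$. As $j\to\infty$, uniformly in $K\ge j$,*
$$\alpha_j^c=(q/2)^j\,e^{(2+o(1))\sqrt{\theta j}} .$$

*(b) If $1<q<2$, there is a $k_0=k_0(q,n)$ such that, for all $K$ and $\alpha$, either $k\le k_0$ or $k=K$. Consequently, for $K>k_0$,*
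$$\alpha_{k_0+1}^c=\dots=\alpha_K^c .$$
*If $q\le1/\Phi(n^{-1/2})$, one can take $k_0=0$.*

*(c) If $1<q<2$, then $\log\alpha_K^c\le\theta/\log(2/q)$ for every $K$. As $q\uparrow2$, uniformly in $K>1+\theta/\log^2(2/q)$,*
$$\log\alpha_K^c\sim\frac{2\theta}{2-q}.$$

*Proof.* We have $\alpha_{i+1}=\alpha q^{-i}$ and $\sum_{\gamma>i}\alpha_\gamma\le\alpha q^{-i}/(1-1/q)$. Theorem 2 therefore gives, for $0\le j<K$,
$$(1-1/q)\max_{0\le i\le j}q^id_i\ \le\ \alpha_{j+1}^c\ \le\ \max_{0\le i\le j}q^ic_i. \tag{10}$$
For $q\ge2$, this yields the asymptotic formula in (a).

For (c), put $L=\log(2/q)$. Then
$$\log(q^ic_i)\le-Li+2\sqrt{\theta i}\le\theta/L .$$
For the lower bound take $i=\lceil\theta/L^2\rceil<K$ in (10). As $q\uparrow2$, we have $\log(q^id_i)=(1+o(1))\theta/L$ and $L\sim(2-q)/2$.

For (b), if $0<k<K$, then $1/q=\alpha_{k+1}/\alpha_k\le\kappa_k$. Since $1/q>1/2$, Theorem 1 bounds $k$ in terms of $q$ and $n$. It excludes $0<k<K$ altogether if $1/q\ge\Phi(n^{-1/2})$. At $\alpha=\alpha_K^c$ we have $k<K$, so all assets beyond the first $k_0$ are efficient there. Their thresholds thus equal $\alpha_K^c$.

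It remains to separate the thresholds when $q\ge2$. We show by induction on $j=1,\dots,K-1$ that $k=j$ for all $\alpha$ slightly above $\alpha_j^c$. This implies $\alpha_{j+1}^c>\alpha_j^c$.

At $\alpha=\alpha_j^c$ the predictable set is $T=\{1,\dots,j-1\}$, by the induction hypothesis if $j>1$. Hence $\alpha_j\le C(w_T)$. Put
$$w'=(w_T-\bar s\,h_j^+)^+ ,$$
and let $\tau$ attain $C(w_T)$. The event $h_j\le0$ contributes exactly $\frac12E\psi(\tau w_T)$ to $E\psi(\tau w')$. The event $0<\bar s h_j<w_T$ contributes a positive amount. Therefore
$$C(w')>\alpha_j/2. \tag{11}$$

By the continuity of $s_\gamma$ for $\gamma\in T$, inequality (11) persists for $\alpha$ slightly above $\alpha_j^c$. There asset $j$ is predictable and $s_j\le\bar s$, so
$$1-\sum_{\gamma\le j}p_\gamma\ \ge\ w_{\{1,\dots,j\}}\ \ge\ w' .$$
Keep $p_1,\dots,p_j$, and offer each asset $l>j$ the budget
$$w'\,\mathbf 1\{h_{j+1}\le0,\dots,h_{l-1}\le0\}.$$
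This is independent of $h_l$, and its capacity is
$$2^{j+1-l}C(w')>2^{j-l}\alpha_j\ge\alpha_l .$$
Lemma 1 provides a $p_l$ within this budget that has $r_l\le0$ and vanishes unless $h_l>0$. These $p_l$ have disjoint supports, so their sum is at most $w'$.

We have obtained an allocation whose first $j$ terms in (1) are those of the minimizer and whose other terms vanish. By minimality, $H_l=0$ for all $l>j$. This completes the induction. The values $k=0$ and $k=K$ occur for small and large $\alpha$, respectively. ∎

The same construction completes the proof of Theorem 1. Given $k\ge1$, take $q=2$, $K=k+1$ and $\alpha$ slightly above $\alpha_k^c$. Then $S=\{1,\dots,k\}$ and $C(w_S)\ge C(w')>\alpha_k/2$. By Lemma 2(a), the last asset can be replaced with an efficient asset of complexity $C(w_S)$. Hence $\kappa_k>1/2$. ∎

Part (c) shows how far predictability spreads. For $q<2$ and $\log\alpha>\theta/\log(2/q)$, every asset is predictable, however long the ladder is. This includes assets with arbitrarily many speculators per pattern, each of which would be efficient if it were traded alone.

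## V. Conclusions

Speculators give priority to predictable assets, and only their remaining time can keep other assets efficient. With $k$ predictable assets, the capacity of that time is $2^{-k}e^{(2+o(1))\sqrt{\theta k}}$, whatever their complexities. The first factor fixes the critical ratio of a ladder at $2$ for every positive density of producers. The second determines how the collective threshold diverges as the ratio approaches $2$.

These results concern zero incentive, one strategy per asset and random patterns, and efficiency means that $H_\gamma^N\to0$ as $N\to\infty$ at fixed $K$. We do not claim that the constant $\Phi(n^{-1/2})$ is optimal, or that $k$ is monotone in $\alpha$. The regime in which the number of predictable assets is comparable to $\log_2N$, where only a few speculators should have time left, is not covered by this order of limits.
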